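\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{{\sim}}
\newcommand{\BP}{\mathcal{B}}
\newcommand{\At}{\mathit{At}}
\newcommand{\FLP}{\mathit{FLP}}
\newcommand{\SFLP}{\mathit{SFLP}}
\newcommand{\COUNT}{\mathit{COUNT}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\ex}{\mathit{exp}}
\newcommand{\code}{\mathit{code}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\node}[2]{\langle #1,#2\rangle}

\title{Compiling Supportedly Stable Answer Sets Rule by Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alviano and Faber introduced the supportedly stable, or SFLP, semantics for logic programs with generalized atoms. They also proposed a compilation into standard disjunctive programs for rules with atomic heads and bodies in disjunctive normal form. We show that this compilation can lose SFLP answer sets. We replace it by a one-to-one compilation of linear size for finite programs with arbitrary disjunctive heads, in which each body is given by nondeterministic circuits for its truth and its falsity. Our main result concerns modular translations, which treat each rule in isolation and may share fresh atoms between rules. Such translations exist. For programs of size at most $N$ over the first $n\geq N$ atoms, with heads of bounded length, their optimal worst-case size is $\Theta(N\log n)$. Heads of length $h$ cost at most a further factor $O(\log(h+1))$. The lower bound is unconditional, and holds for definite programs extended by one rule with a two-atom aggregate. It excludes modular translations by fixed rule schemata, which do exist for the FLP semantics. We also show that some infinite programs have no compilation at all.
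\end{abstract}

\section{Introduction}

In Answer Set Programming, aggregates, abstract constraints and calls to external sources can all be viewed as generalized atoms, that is, as Boolean functions of a set of propositional atoms. Under the FLP semantics \citep{fpl11}, a model of a program is an answer set unless its reduct has a smaller model. \citet{af14,af15} argued that a smaller model should count only if it is supported. This gives the supportedly stable, or SFLP, semantics.

To use standard solvers, one would like to compile generalized atoms away. Theorem~4 of \citet{af14} states that two rewritings, one for each semantics, do so while preserving answer sets. Both require atomic heads and bodies in disjunctive normal form (DNF), and disjunctive heads are left as an open problem.

For FLP, much has happened since. \citet{afg15} gave a polynomial, faithful and modular translation of the common aggregates into monotone ones. \citet{redl19} eliminated external atoms from disjunctive programs, at a cost linear in a complete family of support sets, which is essentially a DNF. Both use the saturation technique of \citet{eg95}. We know of no corresponding progress for SFLP. In fact, the SFLP half of the original theorem fails for a program with two rules (Example~\ref{ex:counter}).

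For bodies computable in polynomial time, some polynomial translation of whole programs can be assembled from generic guess-and-check encodings \citep{eg95,ep06}. Modularity is the harder question. The FLP rewriting of Alviano and Faber handles each rule without looking at the others. Under SFLP, a new rule may supply support and so create a smaller model that did not count before. Even a rule $a\leftarrow a$ can have this effect.

In this paper we first give a one-to-one compilation of finite SFLP programs that has linear size. It allows arbitrary heads, which solves the open problem above. Bodies may be given by formulas, by circuits, or by pairs of nondeterministic circuits for truth and falsity. We then show that the construction can be carried out rule by rule, with fresh atoms shared between rules. For a program of size $N$ over the first $n\geq N$ atoms, with heads of length at most $h$, the result has size $O(N\log n\log(h+1))$. Conversely, every modular translation needs $\Omega(N\log n)$ atoms in the worst case. For bounded heads, modularity therefore costs exactly a logarithmic factor, on programs for which it costs nothing under FLP.

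We also examine the two remaining hypotheses. Finiteness cannot be dropped. The two circuits are necessary for bodies that are true on their whole domain, provided that the fresh atoms of an answer set are to be computable by a small circuit from the values of the original atoms and bodies, as they are in the original theorem.

The next section fixes the language and presents the counterexample. The section after it contains the compilation and its modular version. We then prove the lower bounds and conclude.

\section{Syntax and Semantics}

We use the language of \citet{af14}, adding a representation of bodies so that sizes can be measured.

\subsection{Syntax}

Let $\BP=\{a_1,a_2,\ldots\}$ be the set of atoms of source programs. Translations may also use \emph{fresh} atoms, taken from a countable set disjoint from $\BP$. An \emph{interpretation} is a set of atoms.

\begin{definition}
A \emph{generalized atom} $A$ consists of a finite domain $D_A$ of atoms and a Boolean function on the subsets of $D_A$. We write $I\models A$ if this function is true on $I\cap D_A$. A \emph{rule} $r$ has the form $H(r)\leftarrow B(r)$, where the head $H(r)$ is a finite set of atoms, written as a disjunction, and the body $B(r)$ is a generalized atom. A \emph{program} is a set of rules, finite unless stated otherwise.
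\end{definition}

By $\At(r)$ and $\At(P)$ we denote the atoms in the heads and body domains of a rule or a program. A rule is \emph{standard} if its body is a conjunction of literals $a$ and $\naf a$. A standard rule is \emph{definite} if it has exactly one head atom and no negative literal. The generalized atom $\COUNT(\{a,b\})\neq1$ is true when $a$ and $b$ have the same truth value.

A \emph{nondeterministic circuit} has inputs, guess bits and binary NAND gates, one of which is the output. It \emph{accepts} an assignment to the inputs if some choice of the guess bits makes the output~1. Its size is the number of its inputs, guess bits and gates.

\begin{definition}[Descriptions]
A \emph{description} of $A$ is a pair of nondeterministic circuits with inputs $D_A$. The first accepts exactly the subsets of $D_A$ that satisfy $A$, and the second accepts exactly the others. Its size $|A|$ is the sum of the two sizes.
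\end{definition}

A DNF, a formula or a deterministic circuit yields a description of linear size. We regard the description of the body as part of a source rule, and put $\|r\|=1+|H(r)|+|B(r)|$ and $\|P\|=\sum_{r\in P}\|r\|$. For the standard programs produced by translations, $\|\cdot\|$ is the number of rules plus the number of atom occurrences.

\subsection{FLP and SFLP Semantics}

An interpretation $I$ is a \emph{model} of $P$, written $I\models P$, if $H(r)\cap I\neq\emptyset$ for each $r\in P$ with $I\models B(r)$. We say that $r$ \emph{fires} in $I$ if $I\models B(r)$ and $|H(r)\cap I|=1$. A model $I$ is \emph{supported}, written $I\models_s P$, if each of its atoms is in the head of a rule of $P$ that fires in $I$.

\begin{definition}[Answer Sets]
The \emph{reduct} $P^I$ is $\{r\in P\mid I\models B(r)\}$. The set $\FLP(P)$ consists of the models $I$ of $P$ such that no $J\subsetneq I$ satisfies $J\models P^I$. The set $\SFLP(P)$ consists of the supported models $I$ of $P$ such that no $J\subsetneq I$ satisfies $J\models_s P^I$.
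\end{definition}

For a standard program, $\FLP(P)$ is the usual set of answer sets, and these are supported models.

\begin{definition}[Compilations]
A standard program $Q$ is a \emph{compilation} of $P$ if $M\mapsto M\cap\BP$ is a bijection from $\FLP(Q)$ to $\SFLP(P)$. A \emph{modular translation} $T$ maps each program $P$ to a compilation of $P$ in such a way that $T(P)=\bigcup_{r\in P}T(\{r\})$.
\end{definition}

This is modularity as used by \citet{psstw02}. One may further ask that different parts use different fresh atoms, in the spirit of \citet{jan06}. Corollary~\ref{cor:schemata} will show that this cannot be achieved rule by rule for SFLP.

\begin{example}\label{ex:counter}
Let $A$ be $(\naf a\wedge\naf b)\vee(a\wedge b)$, let $C$ be $a\vee\naf b$, and consider the program
\[
r_1:\ a\leftarrow A\qquad\qquad r_2:\ b\leftarrow C.
\]
The set $I=\{a,b\}$ is a supported model, and both rules are in its reduct. The only smaller model is $\{b\}$, in which both bodies are false. Hence $I$ is an SFLP answer set.

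According to Theorem~4 of \citet{af14}, $\{a,b,A^T,C^T\}$ should be an answer set of their SFLP-rewriting. The reduct of that rewriting with respect to this set is
\[
\begin{array}{llll}
a\leftarrow A^T\quad & A^T\leftarrow a\quad & A^T\vee a\vee b\leftarrow\naf A^{F_0}\quad & A^T\leftarrow a,b,\naf A^{F_0}\\
b\leftarrow C^T & C^T\leftarrow b & C^T\vee b\leftarrow\naf C^{F_0} & C^T\leftarrow a,\naf C^{F_0}
\end{array}
\]
and it has the smaller model $\{b,C^T\}$. The reason is that $C^T$ can be true, and serve as support for $b$, although $C$ is false.

Note also that adding $b\leftarrow b$ to the source program makes $\{b\}$ supported and destroys the answer set $I$. Such a rule never affects a standard program, so a modular translation cannot leave standard rules unchanged.
\end{example}

\section{Compilation}

The compiled program guesses an interpretation $I$ and checks that it is a supported model. It then uses saturation to exclude a supported model $J\subsetneq I$ of $P^I$. Two conditions on $J$ are not local to a rule: each atom of $J$ is supported by \emph{some} rule, and \emph{some} atom of $I$ is missing from $J$. We express both as reachability in a graph. Different graphs will give the linear and the modular compilation.

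\subsection{Circuits and Networks}

We encode circuits by the usual saturation rules \citep{eg95}. Let $C$ be a nondeterministic circuit with output $o$, let each input $x$ be associated with a pair of atoms $(x^1,x^0)$, and let $z$ be a further atom. The program $[C,z]$ has two fresh \emph{private} atoms $g^1,g^0$ for each gate or guess bit $g$, which are used nowhere else. Its rules are $z\leftarrow o^0$ and
\[
\begin{array}{ll}
g^1\vee g^0\leftarrow & \text{for each guess bit } g,\\
g^0\leftarrow p^1,q^1\qquad g^1\leftarrow p^0\qquad g^1\leftarrow q^0\qquad & \text{for each gate } g=\mathrm{NAND}(p,q),\\
g^1\leftarrow z\qquad g^0\leftarrow z & \text{for each gate or guess bit } g.
\end{array}
\]

\begin{lemma}\label{lem:circuit}
Let $\alpha$ be an assignment to the inputs of $C$.
\begin{enumerate}
\item If a model of $[C,z]$ omits $z$ and contains $x^{\alpha(x)}$ for every input $x$, then $C$ accepts $\alpha$.
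\item Suppose that $C$ accepts $\alpha$, and that $L$ contains neither $z$, nor a private atom, nor any $x^{1-\alpha(x)}$. Then $L$ can be extended by private atoms to a model of $[C,z]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item~1, give each guess bit $g$ a value $v$ such that $g^v$ is in the model. By induction, the model contains $g^v$ for each gate $g$ with value $v$. It omits $o^0$, so the output is~1. For item~2, fix an accepting computation and add $g^v$ for each gate or guess bit $g$ with value $v$. This satisfies the rules for guess bits and gates, and the bodies $o^0$ and $z$ are false.
\end{proof}

The graphs we use are a form of rectifier network \citep{lup56}. Every node counts as reachable from itself.

\begin{definition}[Support Networks]
Let $\mathcal R$ be a possibly infinite set of rules. A \emph{support network} for $\mathcal R$ is a directed acyclic graph with finite out-degrees. Its nodes are the atoms of $\At(\mathcal R)$ and some fresh atoms. The latter include a root $\rho$ and distinct \emph{terminals} $t_r$ for $r\in\mathcal R$ and $d_a$ for $a\in\At(\mathcal R)$. We require:
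\begin{itemize}
\item[(N1)] No edge enters $\rho$ or an atom of $\At(\mathcal R)$, and no edge leaves a terminal.
\item[(N2)] The terminals reachable from $a\in\At(\mathcal R)$ are exactly the $t_r$ with $a\in H(r)$. Those reachable from $\rho$ are exactly the $d_a$.
\item[(N3)] Each terminal is reachable from only finitely many nodes.
\end{itemize}
For $r\in\mathcal R$, the set $V_r$ consists of $\rho$, the atoms of $r$, and all nodes from which $t_r$ or some $d_a$ with $a\in\At(r)$ is reachable.
\end{definition}

Thus $V_r$ is finite, $V_r\cap\BP=\At(r)$, and the terminals in $V_r$ are $t_r$ and the $d_a$ with $a\in\At(r)$.

\subsection{The Rewriting}

Fix a support network for $\mathcal R$. For $r\in\mathcal R$ we use two nondeterministic circuits, whose inputs are a subset of $\At(r)$ and two bits.
\begin{itemize}
\item $\Bad_r(I,b,f)$ accepts exactly if $I$ violates $r$, or $b$ is not the truth value of $B(r)$ in $I$, or $f$ is not the truth value of ``$r$ fires in $I$''. Its inputs are associated with the pairs $(a^T,a^F)$ for $a\in\At(r)$, $(b_r^T,b_r^F)$ and $(f_r^T,f_r^F)$.
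\item $\Ok_r(J,b,t)$ accepts exactly if two conditions hold: if $b=1$ then $J$ satisfies $r$, and if $t=1$ then $b=1$ and $r$ fires in $J$. Its inputs are associated with the pairs $(a,\bar a)$ for $a\in\At(r)$, $(b_r^T,b_r^F)$ and $(t_r,\bar t_r)$.
\end{itemize}
Both have size $O(\|r\|)$. They guess the truth value of the body, confirm it with the appropriate circuit of the description, and test the head deterministically.

The rewriting $\rew(r)$ consists of the following rules, where all new symbols are fresh atoms:
\begin{align}
&a^F\leftarrow\naf a\qquad a^T\leftarrow\naf a^F\qquad {}\leftarrow a,\naf a^S && \text{for } a\in\At(r)\label{r:copy}\\
&x^T\leftarrow\naf x^F\qquad x^F\leftarrow\naf x^T && \text{for } x\in\{b_r,f_r\}\label{r:guess}\\
&a^S\leftarrow f_r^T && \text{for } a\in H(r)\label{r:supp}\\
&[\Bad_r,s_r]\qquad {}\leftarrow\naf s_r\label{r:bad}\\
&a\vee\bar a\leftarrow{}\qquad a\leftarrow s,a^T\qquad \bar a\leftarrow s && \text{for } a\in\At(r)\label{r:sub}\\
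&t_r\vee\bar t_r\leftarrow{}\qquad \bar t_r\leftarrow s\qquad [\Ok_r,s]\label{r:ok}\\
&s\leftarrow d_a,a\qquad s\leftarrow d_a,a^F && \text{for } a\in\At(r)\label{r:drop}\\
&s\vee u_1\vee\cdots\vee u_j\leftarrow v && \text{for non-terminal } v\in V_r\label{r:net}\\
&v\leftarrow s && \text{for } v\in V_r\setminus\BP\label{r:act}\\
&\rho\leftarrow{}\qquad {}\leftarrow\naf s.\label{r:root}
\end{align}
In (\ref{r:net}), $u_1,\ldots,u_j$ are all successors of $v$ in the network, including those outside $V_r$. For a program $P\subseteq\mathcal R$, let $\rew(P)=\bigcup_{r\in P}\rew(r)$.

Rules (\ref{r:copy})--(\ref{r:bad}) record $I$ and check that it is a supported model. Rules (\ref{r:sub}) let a model of the reduct represent any $J\subseteq I$, with complement atoms as in \citet{afg15} and \citet{redl19}. Such a model can avoid $s$ only by following paths from $\rho$ and from each atom of $J$ to terminals, which are then checked by (\ref{r:ok}) and (\ref{r:drop}). A node is available for these paths only if some rule of $P$ has switched it on through (\ref{r:act}). In this way, adding $\rew(r)$ to a program can give its reduct new models.

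\begin{example}
For the program of Example~\ref{ex:counter}, take the network with edges $a\to t_{r_1}$, $b\to t_{r_2}$, $\rho\to d_a$ and $\rho\to d_b$. A model that represents $J=\{b\}$ and avoids $s$ contains $t_{r_2}$ by (\ref{r:net}). But $r_2$ does not fire in $\{b\}$, so $\Ok_{r_2}$ rejects and $s$ is derived after all.
\end{example}

For the correctness proof, let $P\subseteq\mathcal R$ be finite and nonempty, and write $X=\At(P)$, $V=\bigcup_{r\in P}V_r$ and $Q=\rew(P)$.

\begin{definition}[Expansion]
Let $I\subseteq X$, and let $\beta$ assign truth values to the bits $b_r,f_r$ for $r\in P$. The interpretation $M(I,\beta)$ is the union of $I$ and the following two sets.
\begin{itemize}
\item The \emph{frame} contains $a^T$ for $a\in I$ and $a^F$ for $a\in X\setminus I$. For each bit $x$ it contains $x^T$ or $x^F$, according to $\beta$. It contains $a^S$ whenever $a\in H(r)$ for some $r\in P$ with $\beta(f_r)=1$.
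\item The \emph{saturated part} contains $s$, the nodes in $V\setminus\BP$, and all atoms $s_r$, $\bar a$, $\bar t_r$ and private atoms of $Q$.
\end{itemize}
Let $\beta_I(b_r)=1$ exactly if $I\models B(r)$, and let $\beta_I(f_r)=1$ exactly if $r$ fires in $I$. The \emph{expansion} of $I$ is $\ex(I)=M(I,\beta_I)$.
\end{definition}

\begin{lemma}\label{lem:shape}
\leavevmode
\begin{enumerate}
\item Every answer set of $Q$ has the form $M(I,\beta)$.
\item $M(I,\beta)\models Q$ if and only if each $a\in I$ is in the head of some $r\in P$ with $\beta(f_r)=1$.
\item Let $M=M(I,\beta)$ be a model of $Q$, and let $L\subseteq M$. Then $L\models Q^M$ if and only if $L$ contains the frame and satisfies all negation-free rules of $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
An answer set $M$ contains $s$ and all $s_r$ because of the constraints, and so it contains the saturated part. A node outside $V$ occurs in heads only together with $s$. It therefore has no support and is not in $M$. Atoms with superscript $T$, $F$ or $S$ occur as heads only in (\ref{r:copy})--(\ref{r:supp}). As $M$ is a supported model, those in $M$ form the frame for $I=M\cap X$ and some $\beta$. This proves item~1.

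Item~2 holds because $M(I,\beta)$ satisfies all rules of $Q$ except possibly the constraints in (\ref{r:copy}).

For item~3, no constraint is in $Q^M$. Every other rule with negation has a single negative literal as its body. Those in $Q^M$ have bodies true in $L$, and their heads are exactly the frame atoms with superscript $T$ or $F$. The remaining frame atoms follow by (\ref{r:supp}). Finally, a negation-free rule outside $Q^M$ has a body that is false in $M$, and hence in $L$.
\end{proof}

\begin{theorem}\label{thm:correct}
For every support network for $\mathcal R$ and every finite $P\subseteq\mathcal R$, the program $\rew(P)$ is a compilation of $P$. If $P\neq\emptyset$, then $\FLP(\rew(P))=\{\ex(I)\mid I\in\SFLP(P)\}$.
\end{theorem}
\begin{proof}
The empty program is a compilation of itself, so let $P\neq\emptyset$. Since $\ex(I)\cap\BP=I$, it suffices to prove the equation.

Let $M=M(I,\beta)$ be an answer set of $Q$, and suppose that $\Bad_r$ accepts the values given by $I$ and $\beta$ for some $r$. Remove $s_r$ and the private atoms of $[\Bad_r,s_r]$ from $M$, and extend the result by Lemma~\ref{lem:circuit}(2). The removed atoms occur in no other negation-free rule, so Lemma~\ref{lem:shape}(3) gives a smaller model of $Q^M$, a contradiction. Hence $I\models P$ and $\beta=\beta_I$. By Lemma~\ref{lem:shape}(2), $I$ is supported. Thus every answer set of $Q$ is the expansion of a supported model.

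Now let $I\models_s P$ and $M=\ex(I)$. Then $M\models Q$ by Lemma~\ref{lem:shape}(2). A model $L\subseteq M$ of $Q^M$ contains the frame, and so it contains every $s_r$ by Lemma~\ref{lem:circuit}(1). If it also contains $s$, then it contains the saturated part and $I$, and equals $M$. It remains to show that $Q^M$ has a model $L\subseteq M\setminus\{s\}$ if and only if $J\models_s P^I$ for some $J\subsetneq I$.

Given such an $L$, put $J=L\cap X$. Every node in $L$ belongs to $V$, and by (\ref{r:net}) it is a terminal or has a successor in $L$. As $V$ is finite and the network is acyclic, every node in $L$ reaches a terminal in $L$. From $\rho$ we reach some $d_c\in L$. By (\ref{r:drop}), $c\in I\setminus J$, so $J\subsetneq I$.

For $r\in P$, let $\tau_r=1$ if $t_r\in L$, and $\tau_r=0$ otherwise. By the disjunctive facts in (\ref{r:sub}) and (\ref{r:ok}), Lemma~\ref{lem:circuit}(1) applies, and $\Ok_r$ accepts $(J\cap\At(r),\beta_I(b_r),\tau_r)$. Therefore $J\models P^I$. Each $a\in J$ reaches some $t_r\in L$, where $r\in P$ and $a\in H(r)$ by (N2). Since $\tau_r=1$, the rule $r$ is in $P^I$ and fires in $J$. Hence $J\models_s P^I$.

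Conversely, let $J\subsetneq I$ and $J\models_s P^I$. Choose $c\in I\setminus J$ and a path from $\rho$ to $d_c$. For each $a\in J$, choose a rule $r\in P^I$ that fires in $J$ and has $a$ in its head, and a path from $a$ to $t_r$. Let $W\subseteq V$ be the set of nodes on these paths. By (N1), $W\cap\BP=J$, and the terminals in $W$ are the chosen endpoints. Let $L$ consist of
\begin{itemize}
\item $W$ and the frame,
\item $\bar a$ for $a\in X\setminus J$, and $\bar t_r$ for $r\in P$ with $t_r\notin W$,
\item all atoms $s_r$ and the private atoms of all programs $[\Bad_r,s_r]$.
\end{itemize}
This set contains exactly one atom of each input pair of $\Ok_r$, and $\Ok_r$ accepts the corresponding assignment. Extend $L$ by Lemma~\ref{lem:circuit}(2) for every $r\in P$. The result is a subset of $M\setminus\{s\}$. It satisfies (\ref{r:drop}) by the choice of $c$, and (\ref{r:net}) by the choice of the paths. Rules with $s$ in the body hold vacuously, and the other negation-free rules hold by construction. By Lemma~\ref{lem:shape}(3), it is a model of $Q^M$.
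\end{proof}

\subsection{Linear and Modular Compilation}

It remains to choose the network. If the program is known, each atom can point directly to its rules. For a modular translation, one network of small out-degree has to serve all possible rules at once.

\begin{theorem}\label{thm:upper}
\leavevmode
\begin{enumerate}
\item Every finite program $P$, with bodies given by descriptions, has a compilation of size $O(\|P\|)$.
\item There is a modular translation $T$ with the following property. If $\|P\|\leq N\leq n$, $\At(P)\subseteq\{a_1,\ldots,a_n\}$, and all heads of $P$ have at most $h\geq1$ atoms, then
\[
\|T(P)\|=O(N\log n\log(h+1)).
\]
The translation does not depend on $N$, $n$ or $h$, and each rule it produces has at most five atoms.
\end{enumerate}
Both translations are computable in polynomial time.
\end{theorem}

\begin{proof}[Proof (item 1)]
Take $\mathcal R=P$, with edges $a\to t_r$ for $a\in H(r)$ and $\rho\to d_a$ for $a\in\At(P)$. This is a support network with $O(\|P\|)$ nodes and edges. The set $\rew(P)$ has one rule (\ref{r:net}) for each non-terminal node, so these rules have total size $O(\|P\|)$. The other rules of $\rew(r)$ have total size $O(\|r\|)$.
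\end{proof}

\begin{proof}[Proof (item 2)]
Let $\mathcal R$ be the set of all rules over $\BP$. A \emph{word} is a sequence of atoms whose length is a power of two. Fix injective binary encodings $\code(\cdot)$ of words and of descriptions, obtained by listing the indices of atoms and gates as self-delimiting binary numbers. Over $a_1,\ldots,a_n$, a word of length $j$ takes $O(j\log n)$ bits, and a description of size $j\leq n$ does too. For a rule $r$ with nonempty head, let $w_r$ list $H(r)$ in increasing order, with the last atom repeated up to the next power of two.

The network has a node $\node{w}{\sigma}$ for each bit string $\sigma$ and each $w$ that is a word or $\rho$. Writing $\varepsilon$ for the empty string, we identify $\node{\rho}{\varepsilon}$ with $\rho$, and $\node{a}{\varepsilon}$ with the atom $a$. There are also nodes $d_a$, and nodes $t_{w,\sigma}$ for all words $w$ and bit strings $\sigma$. Each $\node{w}{\sigma}$ has edges to $\node{w}{\sigma0}$ and $\node{w}{\sigma1}$. The remaining edges are
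\[
\begin{array}{ll}
\node{\rho}{\code(a)}\to d_a, & \node{w}{1\sigma}\to t_{w,\sigma},\\[2pt]
\node{w}{00\,\code(w')}\to\node{ww'}{\varepsilon},\qquad & \node{w'}{01\,\code(w)}\to\node{ww'}{\varepsilon},
\end{array}
\]
where $w,w'$ are words of equal length. Put $t_r=t_{w_r,\code(B(r))}$. If $H(r)$ is empty, let $t_r$ be an additional isolated node instead. Distinct rules receive distinct terminals.

Every node has at most three successors. Each edge extends the bit string, doubles the word, or ends in a node without successors, so the graph is acyclic. Condition (N1) is immediate. If $|w|>1$, exactly two edges enter $\node{w}{\varepsilon}$, one for each half of $w$. By induction on $|w|$, the node $\node{w}{\varepsilon}$ is therefore reachable from an atom $a$ exactly if $a$ occurs in $w$. This gives (N2).

We now count the nodes of $V_r$ for $r\in P$, which also proves (N3). Each $d_a$ with $a\in\At(r)$ is reachable from $O(\log n)$ nodes. Let $h_r=|H(r)|\geq1$. The path from $\node{w_r}{\varepsilon}$ to $t_r$ has $O(|B(r)|\log n)$ nodes. Every other node that reaches $t_r$ arises by halving $w_r$ repeatedly. A block $ww'$ contributes the two paths from $\node{w}{\varepsilon}$ and $\node{w'}{\varepsilon}$ to $\node{ww'}{\varepsilon}$, which have $O(|ww'|\log n)$ nodes. There are $\lceil\log_2h_r\rceil$ levels of halving, and the blocks of one level have total length less than $2h_r$. Thus, also for an empty head,
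\[
|V_r|=O(\|r\|\log n\log(h+1)).
\]
As out-degrees are at most three, $\|\rew(r)\|=O(\|r\|+|V_r|)$, and no rule has more than five atoms. The nodes of $V_r$ and their successors can be listed in time polynomial in the bit length of $r$. By Theorem~\ref{thm:correct}, $T=\rew$ is as required.
\end{proof}

As \citet{af14} observe, adding $a\leftarrow a$ for all $a\in\At(P)$ makes supportedness trivial, so the SFLP answer sets of the extended program are the FLP answer sets of $P$. Item~1 therefore also yields a linear compilation for FLP.

\section{Lower Bounds}

We now show that the factor $\log n$ in Theorem~\ref{thm:upper} is necessary. After that we turn to the assumptions on bodies and on finiteness.

\subsection{Modular Translations}

FLP answer sets that agree on their common atoms can be joined. This simple fact is related to the module theorem of \citet{jotw09}, but needs no condition on the two programs.

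\begin{lemma}\label{lem:join}
If $M\in\FLP(Q)$ and $M'\in\FLP(Q')$ agree on $\At(Q)\cap\At(Q')$, then $M\cup M'\in\FLP(Q\cup Q')$.
\end{lemma}
\begin{proof}
By minimality, $M\subseteq\At(Q)$ and $M'\subseteq\At(Q')$. Hence $M\cup M'$ restricts to $M$ on $\At(Q)$ and to $M'$ on $\At(Q')$. It is thus a model of $Q\cup Q'$, with reduct $Q^M\cup Q'^{M'}$. If $L\subseteq M\cup M'$ satisfies this reduct, then $L\cap\At(Q)$ is a model of $Q^M$ contained in $M$, and so equals $M$. In the same way $M'\subseteq L$.
\end{proof}

SFLP has many answer sets no two of which can be joined. A translation must make each such pair disagree on some atom, and this takes many atoms. The next theorem needs only two separately translated parts. It assumes neither computability nor a one-to-one correspondence, and it allows generalized atoms in the output.

\begin{theorem}\label{thm:lower}
Let $T$ map programs to programs in such a way that, for all $P$ and $P'$ with atomic heads,
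\begin{equation}\label{eq:separate}
\{M\cap\BP\mid M\in\FLP(T(P)\cup T(P'))\}=\SFLP(P\cup P').
\end{equation}
For all $k,m\geq1$ there is a program $P$ over $a_1,\ldots,a_{k+2m+2}$ with
\[
|\At(T(P))|\geq k\log_2m.
\]
It consists of at most $7k$ definite rules with at most two body atoms each, and one rule of the form $z\leftarrow\COUNT(\{q,z\})\neq1$.
\end{theorem}
\begin{proof}
Name the atoms $q$, $z$, $p_1,\ldots,p_k$, $x_1,\ldots,x_m$ and $y_1,\ldots,y_m$. Let $r_0$ be the rule $z\leftarrow\COUNT(\{q,z\})\neq1$. For a function $\pi\colon\{1,\ldots,k\}\to\{1,\ldots,m\}$, let $P_\pi$ consist of $r_0$ and, for each $i$ and $j=\pi(i)$, the rules
\[
\begin{array}{llll}
p_i\leftarrow x_j\qquad & q\leftarrow p_i,y_j\qquad & z\leftarrow x_j,y_j\qquad &\\
x_j\leftarrow x_j & y_j\leftarrow y_j & x_j\leftarrow z & y_j\leftarrow z.
\end{array}
\]

We claim that $I_\pi=\At(P_\pi)$ is in $\SFLP(P_\pi)$. It is a supported model, and its reduct is $P_\pi$. Let $J\subseteq I_\pi$ be a supported model of $P_\pi$, and suppose that $z\notin J$. Then $q\in J$ by $r_0$. Support for $q$ requires $p_i,y_{\pi(i)}\in J$ for some $i$, and support for $p_i$ requires $x_{\pi(i)}\in J$. These atoms force $z\in J$, a contradiction. So $z\in J$, and the definite rules give $J=I_\pi$.

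Next, $I_\pi\cup I_\sigma\notin\SFLP(P_\pi\cup P_\sigma)$ whenever $\pi\neq\sigma$. Again the reduct is the whole program. Choose $i$ with $\pi(i)\neq\sigma(i)$, and let $J$ be the closure of $\{x_{\pi(i)},y_{\sigma(i)}\}$ under the rules of $P_\pi\cup P_\sigma$ with heads $p_1,\ldots,p_k$ and $q$. Then $J$ contains $p_i$ by a rule of $P_\pi$, and $q$ by a rule of $P_\sigma$. It contains neither $z$ nor a pair $x_j,y_j$, and it falsifies the body of $r_0$. Hence it is a model. The two initial atoms support themselves, and the others are supported by the rules that added them. So $J$ is a smaller supported model.

By (\ref{eq:separate}) with $P=P'=P_\pi$, choose $M_\pi\in\FLP(T(P_\pi))$ with $M_\pi\cap\BP=I_\pi$. Write $Z_\pi=\At(T(P_\pi))$. For $\pi\neq\sigma$,
\begin{equation}\label{eq:disagree}
M_\pi\text{ and }M_\sigma\text{ disagree on some atom of }Z_\pi\cap Z_\sigma,
\end{equation}
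since otherwise Lemma~\ref{lem:join} and (\ref{eq:separate}) would put $I_\pi\cup I_\sigma$ into $\SFLP(P_\pi\cup P_\sigma)$.

We finish with the counting argument behind Kraft's inequality. Let $Z=\bigcup_\pi Z_\pi$. By (\ref{eq:disagree}), the families $\{Y\subseteq Z\mid Y\cap Z_\pi=M_\pi\}$ are pairwise disjoint. They have $2^{|Z|-|Z_\pi|}$ members each, so $\sum_\pi2^{-|Z_\pi|}\leq1$. There are $m^k$ functions $\pi$, and hence $|Z_\pi|\geq k\log_2m$ for one of them.
\end{proof}

Every modular translation satisfies (\ref{eq:separate}). Together with Theorem~\ref{thm:upper}, this gives our main result.

\begin{corollary}\label{cor:tight}
Fix $h\geq1$, let $N$ be sufficiently large, and let $n\geq N$. On programs of size at most $N$ over $a_1,\ldots,a_n$ with heads of at most $h$ atoms, the optimal worst-case size of a modular translation is $\Theta(N\log n)$.
\end{corollary}
\begin{proof}
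The upper bound is Theorem~\ref{thm:upper}(2). The programs of Theorem~\ref{thm:lower} have size at most $ck$ for a constant $c\geq4$. Take $k=\lfloor N/c\rfloor$ and $m=\lfloor n/4\rfloor$. Then $k+2m+2\leq n$ for $n\geq8$, and $k\log_2m=\Omega(N\log n)$.
\end{proof}

The hard programs have atomic heads and DNF bodies of constant size. Under FLP, the rewriting of \citet{af14} translates them modularly in linear size, so the logarithmic factor separates the two semantics. The next corollary explains why our translation inspects the names of atoms and shares fresh atoms between rules. Its first item applies to every translation given by fixed rule schemata.

\begin{corollary}\label{cor:schemata}
No modular translation $T$ has either of the following properties.
\begin{enumerate}
\item The number of atoms of $T(\{r\})$ is bounded by a function of $\|r\|$.
\item For every rule $r$, the atoms of $T(\{r\})$ outside $\At(r)$ occur in the translation of no other rule.
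\end{enumerate}
\end{corollary}
\begin{proof}
Take $k=1$ and let $m$ grow. The programs $P_\pi$ have bounded size, so Theorem~\ref{thm:lower} excludes the first property. Distinct programs $P_\pi$ share only the rule $r_0$ and the atoms $p_1,q,z$. Under the second property, $Z_\pi\cap Z_\sigma$ is therefore contained in $\{p_1,q,z\}\cup\At(T(\{r_0\}))$, which does not depend on $m$. For large $m$, two of the sets $M_\pi$ agree on this set, contradicting (\ref{eq:disagree}).
\end{proof}

\subsection{Descriptions of Bodies}

The expansion of \citet{af14} is read off from $I$ and the truth values of the bodies in $I$. We now show that compilations of this explicit kind require descriptions, whether or not they are modular.

\begin{definition}
An \emph{expansion circuit} for a compilation $Q$ of $P$ is a deterministic circuit with several outputs. It receives a set $I\subseteq\At(P)$ and the truth values in $I$ of the bodies of $P$, and returns a subset of $\At(Q)$. If $I\in\SFLP(P)$, this subset must be the corresponding answer set of $Q$.
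\end{definition}

By the definition of $\ex$, the compilation of Theorem~\ref{thm:upper}(1) has an expansion circuit of size $O(\|P\|)$.

\begin{theorem}\label{thm:bodies}
Let $A$ be a generalized atom with $D_A\models A$. There is a program $P_A$ with atomic heads, consisting of one rule with body $A$ and $O(|D_A|+1)$ rules with at most two body atoms, that has the following property. If $P_A$ has a compilation $Q$ with an expansion circuit of size $e$, then $A$ has a description of size $O(\|Q\|+e)$.
\end{theorem}
\begin{proof}
Take further atoms $u,q,z$, let $D=D_A\cup\{u\}$, and take atoms $x',x''$ for $x\in D$. The program $P_A$ consists of $q\leftarrow A$, of $z\leftarrow\COUNT(\{q,u\})\neq1$, and for each $x\in D$ of
\[
x'\leftarrow\naf x''\qquad x''\leftarrow\naf x'\qquad x\leftarrow x'\qquad x\leftarrow z\qquad z\leftarrow x,x''.
\]
For $S\subseteq D$, put $G_S=\{x'\mid x\in S\}\cup\{x''\mid x\in D\setminus S\}$ and $I_S=G_S\cup D\cup\{q,z\}$. As $D_A\models A$, the set $I_S$ is a supported model.

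Let $J\subsetneq I_S$ be a model of the reduct. It contains $G_S$. It omits $z$, since $z$ would force $D$ and then $q$. Consequently $J\cap D=S$, and $J$ contains exactly one of $q$ and $u$. If $u\in S$, the only candidate is $G_S\cup S$. It is a model of the reduct exactly if $S\not\models A$, and it is then supported. If $u\notin S$, the only candidate is $G_S\cup S\cup\{q\}$. It is a model of the reduct, and it is supported exactly if $S\models A$. For $Y\subseteq D_A$ we obtain
\[
Y\models A\iff I_Y\notin\SFLP(P_A),\qquad Y\not\models A\iff I_{Y\cup\{u\}}\notin\SFLP(P_A).
\]

It now suffices to recognize the sets $S$ with $I_S\notin\SFLP(P_A)$ by a nondeterministic circuit of size $O(\|Q\|+e)$. The body $A$ is true in every $I_S$, so each input of the expansion circuit is computed from $S$ by a constant number of gates. Let $M$ be its output. Then $I_S\notin\SFLP(P_A)$ if and only if $M\cap\BP\neq I_S$, or $M\not\models Q$, or some $L\subsetneq M$ satisfies $Q^M$. After guessing $L$, this is tested with $O(\|Q\|+e)$ gates.
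\end{proof}

Consider a language that contains all strings $1^n$, and let $A_n$ be its characteristic function on $n$ atoms. By Theorems~\ref{thm:upper} and~\ref{thm:bodies}, the programs $P_{A_n}$ have compilations and expansion circuits of polynomial size exactly if the language is in $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$.

\subsection{Infinite Programs}

A modular translation can be applied to an infinite program, such as the grounding of a program with function symbols. The proof of Theorem~\ref{thm:correct} then breaks down, because a path need not end. No other construction can repair this. We use two classical facts \citep{kec95}: continuous images of Borel sets are analytic, and the set of trees on $\mathbb N$ without an infinite branch is not analytic.

\begin{theorem}\label{thm:infinite}
There is a countable disjunction-free program $P$, all of whose rules but one are standard, such that no countable standard program $Q$ satisfies $\{M\cap\BP\mid M\in\FLP(Q)\}=\SFLP(P)$.
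\end{theorem}
\begin{proof}
Let $P$ consist of $z\leftarrow\COUNT(\{y_\varepsilon,z\})\neq1$, the constraint $\leftarrow\naf z$, and the rules
\[
x_w\leftarrow\naf x'_w\qquad x'_w\leftarrow\naf x_w\qquad y_w\leftarrow z\qquad y_w\leftarrow y_{wi},x_{wi}
\]
for all $w\in\mathbb N^*$ and $i\in\mathbb N$. Its supported models are the sets
\[
I_S=\{z\}\cup\{y_w\mid w\in\mathbb N^*\}\cup\{x_w\mid w\in S\}\cup\{x'_w\mid w\notin S\}
\]
for $S\subseteq\mathbb N^*$. Let $S$ be a tree. A supported model $J\subsetneq I_S$ of the reduct agrees with $I_S$ on all $x_w$ and $x'_w$. It omits $z$, and so it contains $y_\varepsilon$. Following supporting rules from $y_\varepsilon$ gives an infinite branch of $S$. Conversely, given an infinite branch, we obtain such a $J$ by deleting $z$ and keeping $y_w$ only for the prefixes $w$ of the branch. So $I_S\in\SFLP(P)$ exactly if $S$ has no infinite branch. Since the trees form a closed set and $S\mapsto I_S$ is continuous, $\SFLP(P)$ is not analytic.

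Now let $Q$ be countable and standard. A model $M$ of $Q$ is an answer set exactly if each $a\in M$ follows classically from $Q^M\cup\{\neg b\mid b\notin M\}$. By compactness, $a$ then follows from a finite subset, whose presence depends on finitely many atoms of $M$. For each $a$, this is therefore an open condition on $M$. Hence $\FLP(Q)$ is Borel, and its image under $M\mapsto M\cap\BP$ is analytic.
\end{proof}

\section{Conclusion}

We have corrected the SFLP compilation theorem of \citet{af14} and extended it, for finite programs, to disjunctive heads and to bodies given by nondeterministic circuits for truth and falsity. The compilation is one-to-one and has linear size. It can also be made modular, and for heads of bounded length the resulting size $\Theta(N\log n)$ is optimal in the worst case. Both bounds come from the same feature of the semantics: support is a disjunction over rules that the translator has not seen. The upper bound gives each rule an address in a fixed network, and the lower bound shows that this many atoms are needed to tell programs apart.

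For unbounded heads, our bounds on modular translations differ by a factor $\log(h+1)$, and we do not know which is closer to the truth. It is also open which bodies admit small compilations when no expansion circuit is required. Finally, our rewriting saturates the whole program. For use with solvers, it would be worth confining it to the parts that interact with non-convex atoms, as \citet{afg15} do for FLP by means of dependency graphs.

\end{document}
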